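# On projected Newton entropy methods for linear programming and a separation from the logarithmic barrier method

Claude

*Autonomous unpublished manuscript*

Gill, Murray, Saunders, Tomlin and Wright (1986) suggested running their projected Newton barrier method with the entropy function in place of the logarithm. We show that no rule for the barrier parameter $\mu$ makes this method polynomial, provided that either the steps stop a fixed fraction short of the boundary, or the steplength $\alpha$ and the ratio $\alpha/\mu$ are bounded by an exponential of a polynomial in the input length. On a four-variable problem in Karmarkar's form, started at the center, the best choice of parameters with $\alpha\le1$ and steps at most halfway to the boundary takes $\Theta(1/\varepsilon)$ iterations to reach accuracy $\varepsilon$. The logarithmic method takes $O(\ln(1/\varepsilon))$. A second problem, with small integer data and a specified starting point, gives a bound exponential in the dimension without the restriction $\alpha\le1$. Finally, with bounded $\alpha$ and $\alpha/\mu$, the linesearch test of Gill et al. can force a number of iterations that is doubly exponential in the input length.

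*Key words:* Linear programming, barrier methods, entropy, Newton's method, lower bounds.

## 1. Introduction

Gill et al. (1986) identified the search direction of Karmarkar (1984) as a projected Newton direction for the logarithmic barrier function. It was soon shown that a suitable sequence of barrier parameters makes their method polynomial (Gonzaga, 1989; Roos and Vial, 1992).

In Section 6.3 of their paper, Gill et al. consider a possible improvement. Following Erlander (1977) and Eriksson (1980), they replace $-\ln x_j$ by $x_j\ln x_j$, and list the few changes that their algorithm then requires. The Hessian becomes less singular, which promises better-conditioned least-squares problems. It is now also known that the minimizers of the entropy subproblems approach a solution exponentially fast in $1/\mu$ (Cominetti and San Martín, 1994; Weed, 2018). It is natural to ask whether some choice of parameters makes this variant polynomial too.

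The closest earlier results concern the limit $\mu\to0$, which after a column scaling includes the discretized Physarum dynamics. Straszak and Vishnoi (2016) and Becker et al. (2019) give upper bounds that depend on the subdeterminants of the constraint matrix, and the latter give a lower bound for a constant steplength. These results leave open the effect of the centering term, on which the polynomial bounds for the logarithm depend. The lower bound of Aguirre and Ostrovskii (2026) in the entropy geometry concerns first-order oracle methods. The exponential bounds of Allamigeon et al. (2018, 2022) concern self-concordant barriers; they use data of exponential length and confine the iterates to a neighborhood of the central path. We know of no earlier lower bound for the entropy method with freely chosen parameters.

Our examples have short data, and we prove that the obstruction persists when the parameters are chosen with full knowledge of the solution. A variable that is *positive* at the solution blocks progress until it has been made exponentially small, and it must then be brought back. Wächter and Biegler (2000) likewise used steps truncated at the boundary to defeat a whole class of interior methods, in their case on a nonconvex problem.

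In Section 2, we describe the method and the restrictions on its steps. Section 3 treats damped steps on a problem in Karmarkar's form. Section 4 treats longer steps and other separable barrier functions. The doubly exponential effect of the linesearch is derived in Section 5. Section 6 examines the sharpness of the bounds, and Section 7 gives conclusions.

### 1.1. Notation

The vector of ones is $e$, and $D=\operatorname{diag}(x_j)$. Logarithms of vectors are taken componentwise. The $k$th iterate is $x^k$, and a bar marks the value of a quantity after one step. All arithmetic is exact.

## 2. The entropy method

### 2.1. The search direction

Consider minimizing $c^Tx$ subject to $Ax=b$, $x\ge0$, where $A$ is an $m\times n$ matrix of rank $m$. For $\mu>0$, the subproblem is

$$\text{minimize}\quad F(x)=c^Tx+\mu\sum_{j=1}^n x_j\ln x_j\quad\text{subject to}\quad Ax=b. \tag{2.1}$$

Its solution is denoted by $x^*(\mu)$. The Hessian of $F$ is $\mu D^{-1}$, so the projected Newton direction at a strictly feasible $x$ is

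$$p=Dv,\qquad v=-P(c/\mu+e+\ln x),\qquad P=I-A^T(ADA^T)^{-1}AD. \tag{2.2}$$

Equivalently,

$$Ap=0,\qquad v+c/\mu+e+\ln x\in\operatorname{range}(A^T). \tag{2.3}$$

The new iterate is $\bar x=x+\alpha p$, so that $\bar x_j=x_j(1+\alpha v_j)$.

### 2.2. Restrictions on the steplength

Let $\alpha_M$ be the step to the boundary. A *run* is any sequence of iterations with $\mu>0$ and $0<\alpha<\alpha_M$. Both parameters may change arbitrarily between iterations, and no descent condition is imposed. Our iteration bounds need just *one* of the following conditions to hold throughout the run.

- **(F)** $\alpha\le\theta\alpha_M$, for a fixed $\theta<1$.
- **(B)** $\alpha\le\Lambda$ and $\alpha/\mu\le\Lambda$, for some $\Lambda\ge1$.

Condition (F) is the usual fraction-to-the-boundary rule, and implies $\bar x_j\ge(1-\theta)x_j$. Condition (B) allows steps arbitrarily close to the boundary. It holds, for example, if $\alpha\le1$ and $\mu\ge1/\Lambda$. Only $\ln\Lambda$ will enter the bounds.

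### 2.3. Recovery of a small variable

In this subsection, $A$ is an integer matrix whose $m\times m$ minors have magnitude at most $M$, and every feasible point satisfies $x\le4e$.

We use a known consequence of the Cauchy–Binet formula (see Ben-Tal and Teboulle, 1990). There are weights $\lambda_B\ge0$, indexed by the bases $B$ of $A$ and summing to one, such that

$$Pz=\sum_B\lambda_B\,(z-A^TA_B^{-T}z_B)\quad\text{for all }z. \tag{2.4}$$

**Lemma 2.1.** *Every entry of $P$ has magnitude at most $M$, and*

$$|v_j|\le nM\,(\|c\|_\infty/\mu+3+|\ln x_j|).$$

**Proof.** The first claim follows from (2.4) and Cramer's rule. Since $DP$ is symmetric, it implies $|P_{ji}|\le M\min\{1,x_i/x_j\}$. If $x_i\ge x_j$, then $|1+\ln x_i|\le3+|\ln x_j|$. If $x_i<x_j$, then

$$\frac{x_i}{x_j}\,|1+\ln x_i|\le1+|\ln x_j|+\frac{x_i}{x_j}\ln\frac{x_j}{x_i}\le2+|\ln x_j|.$$

Substitution in (2.2) gives the result. □

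**Lemma 2.2.** *Let $G(t)=1+nM\Lambda(\|c\|_\infty+3+t)$ and $T>0$. Under* (B), *at least $T/(2\ln G(T))$ iterations are needed to pass from $x_j\le\exp(-T)$ to $x_j\ge\exp(-T/2)$.*

**Proof.** Put $t=-\ln x_j$. While $t\ge0$, Lemma 2.1 gives $\bar t\ge t-\ln G(t)$, and the right-hand side increases with $t$. Hence $\min\{t,T\}$ falls by at most $\ln G(T)$ in each iteration. It must fall by $T/2$. □

## 3. A problem in Karmarkar's form

### 3.1. The problem

For an integer $N\ge10^5$, consider

$$\begin{aligned}&\text{minimize}&&c^Tx=x_1+x_4/N\\&\text{subject to}&&Cx\equiv Nx_1-(N-1)x_2+x_3-2x_4=0,\quad e^Tx=1,\quad x\ge0.\end{aligned} \tag{3.1}$$

The solution is $x^*=(0,\,1/N,\,1-1/N,\,0)^T$, with value zero. Since $Ce=0$, the problem has the form required by Karmarkar. The point $x^0=e/4$ is both the analytic center and the point of maximum entropy. The input length is $\Theta(\ln N)$, and Section 2.3 applies with $M=2N$.

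Call a feasible point *accurate* if $c^Tx\le\varepsilon\equiv1/(6N)$. We shall follow the quantity

$$\ell=\ln(x_3/x_4).$$

**Lemma 3.1.** *An accurate point has $x_2\ge1/(2N)$. A feasible point with $|\ell|\le1/50$ has $x_1\ge1/(4N)$, and so is not accurate.*

**Proof.** The constraints imply $Nx_2=1+(N-1)x_1-3x_4$, and an accurate point has $x_4\le1/6$. If $|\ell|\le1/50$, then $2x_4-x_3\ge(x_3+x_4)/3$. Hence $Nx_1=(N-1)x_2+2x_4-x_3\ge(1-x_1)/3$. □

### 3.2. Properties of a damped step

For a step from $x$, define

$$a=\alpha/\mu,\qquad R_j=\bar x_j/x_j>0,\qquad \sigma_j=R_j-1+\alpha\ln x_j.$$

By (2.3), there are scalars $\pi$ and $\lambda$ such that

$$\sigma=-ac+\pi C^T+\lambda e. \tag{3.2}$$

In particular, $\sigma_3-\sigma_2=N\pi$. Eliminating $\pi$ and $\lambda$ shows that (3.2) is equivalent to

$$a=(\sigma_3-\sigma_1)+(1-1/N)(\sigma_3-\sigma_2), \tag{3.3a}$$

$$N(\sigma_3-\sigma_4)=a+3(\sigma_3-\sigma_2). \tag{3.3b}$$

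**Lemma 3.2.** *Let $T=N/4000$, and suppose that $|\ell|\le1/50$ and $x_2\ge\exp(-T)$. For every $\mu>0$, every strictly feasible step with $0<\alpha\le1$ satisfies*

$$|\bar\ell|\le\max\{|\ell|,\,1/100\}+6/N.$$

**Proof.** By Lemma 3.1, $x_1\ge1/(4N)\ge\exp(-T)$. Thus $\sigma_1$ and $\sigma_2$ exceed $-1-\alpha T$, while $\sigma_3\le R_3-1$. With $S=R_3+\alpha T$, it follows that

$$\sigma_3-\sigma_1\le S,\qquad\sigma_3-\sigma_2\le S.$$

Since $a>0$, equation (3.3a) gives $a\le2S$ and $\sigma_3-\sigma_2\ge-\frac32S$. Put $\xi=\sigma_3-\sigma_4$. Using (3.3b), we obtain

$$|\xi|\le5S/N,\qquad\pi\ge-3S/(2N). \tag{3.4}$$

Next we bound $R_3$ from below. The definition of $\sigma$ gives $x^T\sigma=\alpha\sum x_j\ln x_j$, and (3.2) gives $x^T\sigma=\lambda-ac^Tx\le\lambda$. Since $\sigma_3=\pi+\lambda$,

$$R_3=1+\sigma_3-\alpha\ln x_3\ \ge\ 1-\alpha\sum_jx_j\ln\frac{x_3}{x_j}-\frac{3(R_3+T)}{2N}.$$

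In the sum, each of the first two terms is at most $0.37x_3$, where $x_3\le0.51$. The third term is zero, and the fourth is $x_4\ell\le0.01$. The sum is therefore below $0.39$, and hence $R_3\ge0.6$.

Let $t=\alpha/R_3$, so that $0<t\le5/3$. Since $\xi=R_3-R_4+\alpha\ell$, we have

$$\bar\ell=\ell-\ln(1+y),\qquad y=t\ell-\xi/R_3.$$

By (3.4), $|\xi|/R_3\le5(1+tT)/N$, and so $|y|\le0.04$. Thus $\ln(1+y)=\omega y$ with $0<\omega\le25/24$. Then $\omega t\le7/4$, which implies $|1-\omega t|\le1-\omega t/7$. Consequently,

$$|\bar\ell|\le\Big(1-\frac{\omega t}7\Big)|\ell|+\frac{\omega t}7\cdot\frac{35T}N+\frac6N.$$

The lemma follows because $35T/N<1/100$. □

### 3.3. The lower bound

These lemmas combine to give the first main result.

**Theorem 3.1.** *Consider any run on problem* (3.1) *that starts at $e/4$, uses steplengths $\alpha\le1$, and reaches an accurate point after $K$ iterations. Then either $K>N/600$, or some iterate $x^k$ with $k<K$ has*

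$$x_2^k<\exp(-N/4000).$$

*Hence $K=\Omega(N)$ under* (F), *with a constant depending only on $\theta$, and $K=\Omega(N/\ln(N\Lambda))$ under* (B).

**Proof.** Suppose that neither alternative holds. Initially $\ell=0$. By Lemma 3.2 and induction, $|\ell|\le1/100+6k/N\le1/50$ at every iterate $x^k$ with $k\le K$. Then $x^K$ is not accurate, by Lemma 3.1.

It remains to count iterations in the second alternative. Under (F), we have $(1-\theta)^K/4<\exp(-N/4000)$. Under (B), Lemma 2.2 applies with $T=N/4000$, because $x_2^K\ge1/(2N)\ge\exp(-T/2)$. □

From the same point, the logarithmic method of Roos and Vial (1992) reaches an accurate point in $O(\ln N)$ iterations. It uses $\alpha=1$ and satisfies (F) with $\theta=\frac12$. The separation is therefore due to the barrier function alone.

As an illustration, let $N=10^8$, so that about eight digits are requested. A damped entropy method must then take more than $166{,}000$ iterations or produce a component smaller than $\exp(-25000)$.

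## 4. Longer steps and other barrier functions

### 4.1. A problem with small integer data

We now drop the restriction $\alpha\le1$. We also replace $t\ln t$ in (2.1) by any twice continuously differentiable function $\psi(t)$ on $(0,\infty)$ for which $\psi''$ is positive and nonincreasing. Runs are defined as before, using the projected Newton direction of the new subproblem.

Let $d$ be a positive integer, and in this section put $N=2^d$. Consider

$$\begin{aligned}&\text{minimize}&&x_1+3x_2\\&\text{subject to}&&2x_1-x_2+2y_1=5,\qquad 2y_{i+1}-y_i=2\quad(1\le i<d),\\&&&y_d-w=2,\qquad 0\le x_1,x_2,y_1,\dots,y_d\le4,\qquad w\ge0.\end{aligned} \tag{4.1}$$

Slack variables for the upper bounds give a standard form with $n=2d+5$. If $s=1-2x_1+x_2$, the equations state that

$$y_i=2+2^{-i}s,\qquad w=s/N.$$

The solution has $x_1=x_2=0$ and $s=1$. Any feasible point with objective value at most $1/4$ has $w\ge1/(2N)$.

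### 4.2. The Newton equations

Define

$$h(t)=\psi(t)+\psi(4-t),\qquad g(s)=\sum_{i=1}^dh(2+2^{-i}s)+\psi(s/N).$$

In the coordinates $(x_1,x_2)$, the subproblem is to minimize $(x_1+3x_2)/\mu+h(x_1)+h(x_2)+g(s)$. Put $\omega_i=1/h''(x_i)$ and $a=\alpha/\mu$. The changes made by one step satisfy

$$\Delta x_1=-\omega_1\big(a+\alpha h'(x_1)-2\lambda\big),\qquad\Delta x_2=-\omega_2\big(3a+\alpha h'(x_2)+\lambda\big), \tag{4.2}$$

where $\lambda=\alpha g'(s)+g''(s)\Delta s$. Substituting (4.2) into $\Delta s=-2\Delta x_1+\Delta x_2$ gives

$$-(1+Wg''(s))\,\Delta s=aQ_1+\alpha Q_2+\alpha Wg'(s), \tag{4.3}$$

with

$$W=4\omega_1+\omega_2,\qquad Q_1=3\omega_2-2\omega_1,\qquad Q_2=\omega_2h'(x_2)-2\omega_1h'(x_1).$$

Since $h''>0$ and $h'(2)=0$, we have $h'(1)<0$. Hence $Q_1$ and $Q_2$ are positive at $x_1=x_2=1$. Fix $r\in(0,\frac12)$ and $q>0$ such that $Q_1,Q_2\ge2q$ on the box

$$\mathcal B=\{(x_1,x_2):|x_1-1|\le r,\ |x_2-1|\le r\}.$$

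Fix also $\rho_0\in(0,1]$ such that $\rho_0W\le q$ on $\mathcal B$. These constants depend only on $\psi$.

**Lemma 4.1.** *There is a constant $H$, depending only on $\psi$, with the following property. If $(x_1,x_2)\in\mathcal B$, $s\le1$ and $\psi'(w)\ge-\rho_0N$, then every step of a run from this point has $\bar s<s$ and*

$$|\Delta x_1|\le H\Big(s-\bar s+\frac{\psi'(w)-\psi'(\bar w)}N\Big).$$

**Proof.** Implied constants in this proof depend only on $\psi$. For $0\le s\le1$, the first two derivatives of $\sum_ih(2+2^{-i}s)$ are nonnegative and bounded independently of $d$. Also $\psi'(w)\le\psi'(1)$. Therefore

$$-\rho_0\le g'(s)\le O(1),\qquad0<g''(s)\le O(1)+\psi''(w)/N^2.$$

Let $Z$ be the common value of the two sides of (4.3). Then $Z\ge q(a+\alpha)>0$, so $\Delta s<0$. Moreover, $a$, $\alpha$ and $g''(s)|\Delta s|$ are all $O(Z)$. Hence $\lambda=O(Z)$, and (4.2) gives $\Delta x_1=O(Z)$. Finally,

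$$Z=O\big(s-\bar s+\psi''(w)(w-\bar w)/N\big),$$

and $\psi''(w)(w-\bar w)\le\psi'(w)-\psi'(\bar w)$ because $\psi''$ is nonincreasing. □

### 4.3. The lower bound

The estimate in Lemma 4.1 telescopes, so it controls a run of any length.

**Theorem 4.1.** *There is a rational $\rho>0$, depending only on $\psi$, for which the following holds when $d$ is large. Every run on problem* (4.1) *that starts at $x_1=1$, $x_2=1+\rho$ and reaches an objective value of at most $1/4$ after $K$ iterations has*

$$\psi'(w^k)<-\rho\,2^d\quad\text{for some }k\le K. \tag{4.4}$$

*For the entropy function, $w^k<\exp(-\rho\,2^d)$. In that case $K=\Omega(2^d)$ under* (F), *and $K=\Omega(2^d/(d+\ln\Lambda))$ under* (B).

**Proof.** Choose $\rho\le\rho_0$ with $(6H+1)\rho\le r$, and take $d$ so large that $\psi'(1)\le\rho N$. The initial point lies in $\mathcal B$ and has $s=\rho$.

Suppose that (4.4) fails. If $k\le K$ and all iterates before the $k$th lie in $\mathcal B$, then Lemma 4.1 shows that $s$ has decreased at every step, and that

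$$|x_1^k-1|\le H\Big(\rho+\frac{\psi'(w^0)-\psi'(w^k)}N\Big)\le3H\rho.$$

Since $x_2-1=s+2(x_1-1)$, we also have $|x_2^k-1|\le(6H+1)\rho$. By induction the run stays in $\mathcal B$, where the objective exceeds $2$. This contradiction proves (4.4).

For the entropy function, $\psi'(w)=1+\ln w$. Under (F), the count follows from $w^k\ge(1-\theta)^K\rho/N$. Under (B), apply Lemma 2.2 with $T=\rho N$, using $w^K\ge1/(2N)$ and Hadamard's bound $M\le3^n$. □

The starting point is a good one for the logarithm, since each variable is within a constant factor of its largest feasible value. The logarithmic barrier function with $\mu=1$ is thus within $O(n)$ of its minimum. Damped Newton steps followed by path-following reach the objective value $1/4$ in $O(n)$ iterations (Nesterov and Nemirovskii, 1994).

Theorem 4.1 also limits how far the singularity of a barrier function in this class can be weakened. If $\psi'$ is bounded below, then for large $d$ no run from the stated point ever reaches the value $1/4$. If some runs satisfying (F) reach it in polynomially many iterations, then (4.4) gives $\psi'(\exp(-d^{\,j}))<-\rho\,2^d$ for some fixed $j$ and all large $d$. Thus $-\psi'(t)$ must outgrow every power of $\ln(1/t)$ as $t\to0$.

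## 5. The effect of the linesearch

### 5.1. The acceptance test

We return to the entropy function and problem (3.1). Let $f(\alpha)=F(x+\alpha p)/\mu$. Gill et al. (1986, Section 4.4) accept a steplength when $|f'(\alpha)|\le-\beta f'(0)$, where $0\le\beta<1$. They use $\beta=0.999$; the value $\beta=0$ gives an exact search. By (2.3), $f'(0)=-\sum x_jv_j^2$, so the test is

$$(1-\beta)\sum_jx_jv_j^2\ \le\ \sum_jp_j\ln(1+\alpha v_j)\ \le\ (1+\beta)\sum_jx_jv_j^2. \tag{5.1}$$

If a very small variable blocks the step early, its logarithm must supply almost all of the middle term. We now make this precise.

The edge $x_2=0$ of the feasible region has direction

$$u=(-3,\ 0,\ N+2,\ -(N-1))^T/N.$$

A second null vector of the constraints is $(N/(N-1),\,1,\,-(2N-1)/(N-1),\,0)^T$. Hence, for some scalar $t$,

$$p=tu+O(|p_2|),\qquad\sum_ju_jp_j/x_j=-u^T(c/\mu+\ln x), \tag{5.2}$$

where the second relation comes from (2.3).

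**Lemma 5.1.** *Fix $\beta\in[0,1)$ and $\delta>0$. Let $x$ be strictly feasible, and write $x_2=\exp(-\gamma N)$ and $\mu=1/(\kappa N)$. Suppose that*

$$\delta\le\gamma\le\kappa-\delta,\qquad\kappa\le1/\delta,\qquad|\ell|\le\tfrac12,\qquad\ell\le4\kappa-\delta.$$

*If $N$ is large enough, every steplength that passes the test* (5.1) *gives $\bar x_2\le\exp(-\exp(\delta N/2))$.*

**Proof.** Implied constants depend only on $\beta$ and $\delta$. Since $x_2$ is exponentially small and $|\ell|\le\frac12<\ln2$, the constraints give $x_3,x_4=\Theta(1)$ and $x_1=\Theta(1/N)$. Lemma 2.1 gives $|p_2|=O(N^2\exp(-\delta N))$. Relation (5.2) now becomes

$$t\,\big(1/x_3+1/x_4+o(1)\big)=4\kappa-\ell+o(1).$$

Thus $t=\Theta(1)$. It follows that $v_1,v_3,v_4=O(1)$, and that $\sum x_jv_j^2\ge p_3^2/x_3=\Omega(1)$.

Divide (3.3a) by $\alpha$, noting that $\sigma_j/\alpha=v_j+\ln x_j$. This yields

$$v_2=-(\kappa-\gamma)N+O(\ln N).$$

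Every feasible steplength is therefore $O(1/N)$, and the terms with $j\ne2$ in the middle of (5.1) are $O(1/N)$. The left inequality of (5.1) then forces $|p_2|\ln(x_2/\bar x_2)=\Omega(1)$. The bound on $|p_2|$ completes the proof. □

### 5.2. Two strategies for the barrier parameter

Gill et al. (1986, Section 4.5) discuss both solving each subproblem before reducing $\mu$ and taking one Newton step for each value of $\mu$. The next two lemmas show that either strategy can lead to the situation of Lemma 5.1.

**Lemma 5.2.** *Fix $\nu\in(0,1)$, and let $\mu=1/(\kappa_0N)$ with $\nu/10\le\kappa_0\le1/10$. At $x^*(\mu)$ we have $\gamma=\kappa_0+o(1)$ and $\ell=4\kappa_0+o(1)$, uniformly in $\kappa_0$.*

**Proof.** A strictly feasible point solves (2.1) if and only if (3.3) holds with $\sigma=\ln x$ and $a=\kappa_0N$. In terms of $z=\ln(x_3/x_1)$, these conditions are

$$\ln\frac{x_3}{x_2}=\frac{N(\kappa_0N-z)}{N-1},\qquad\ell=\kappa_0+\frac3N\ln\frac{x_3}{x_2}.$$

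Together with $e^Tx=1$, they define a positive vector for each $z$. For $0\le z\le2\ln N$, this vector has the stated values of $\gamma$ and $\ell$, and

$$Cx/x_3=N\exp(-z)+1-2\exp(-4\kappa_0)+o(1).$$

This expression is positive at $z=0$. It is negative at $z=2\ln N$, because $4\kappa_0\le0.4<\ln2$. Some intermediate $z$ therefore gives $x^*(\mu)$. □

**Lemma 5.3.** *A step from $e/4$ with $\mu=1/N$ that passes the test* (5.1) *ends at a point with $\ell=O(1/N)$ and $1-\beta-o(1)\le\gamma\le1+\beta+o(1)$.*

**Proof.** At $e/4$, the matrix $P$ is an orthogonal projector and $Pe=0$. Since $Ce=0$,

$$v=-NPc=-N\Big(c-\frac{e^Tc}4e-\frac{Cc}{CC^T}C^T\Big)=\frac N4(-1,-1,1,1)^T+O(1).$$

Every feasible step has $\alpha=O(1/N)$. Hence $\bar\ell=O(1/N)$, and $\bar x_1\ge1/(4N)$ by Lemma 3.1. The terms with $j\ne2$ in the middle of (5.1) are thus $O(N\ln N)$. The result follows from (5.1), since $p_2=-N/16+O(1)$ and $\sum x_jv_j^2=N^2/16+O(N)$. □

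**Theorem 5.1.** *Fix $\beta\in[0,1)$ and a reduction factor $\nu\in(0,1)$. There is a constant $\zeta>0$ such that the following holds on problem* (3.1) *for all large $N$. Suppose that one of two situations occurs.*

(a) *For some $\mu$ with $10/N\le\mu<10/(\nu N)$, an iterate satisfies $|\ln x_j-\ln x_j^*(\mu)|\le(1-\nu)/25$ for all $j$. The next step uses the parameter $\nu\mu$ and passes the test* (5.1).

(b) *The run starts at $e/4$, and $\nu\le\frac12$. The first two steps use the parameters $1/N$ and $\nu/N$, and both pass the test* (5.1).

*Then the resulting point has $x_2\le\exp(-\exp(2\zeta N))$. If the later steps satisfy* (B), *then, however they are chosen, reaching an accurate point takes at least*

$$\exp(\zeta N)/(1+\ln\Lambda)$$

*further iterations.*

**Proof.** In case (a), put $\kappa_0=1/(\mu N)$ and $\kappa=\kappa_0/\nu$. Then $\nu/10<\kappa_0\le1/10$ and $\kappa-\kappa_0>(1-\nu)/10$. By Lemma 5.2, the iterate has $\gamma=\kappa_0+o(1)$ and $|\ell-4\kappa_0|\le2(1-\nu)/25+o(1)$. Lemma 5.1 therefore applies with $\delta=\min\{\nu,1-\nu\}/20$.

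In case (b), the second step has $\kappa=1/\nu\ge2$. By Lemma 5.3, Lemma 5.1 applies with $\delta=\min\{\nu,(1-\beta)/2\}$.

Take $\zeta=\delta/4$ and $T=\exp(2\zeta N)$. An accurate point has $x_2\ge1/(2N)\ge\exp(-T/2)$, and $\ln G(T)=O(N+\ln\Lambda)$. The count follows from Lemma 2.2. □

Every geometric sequence with ratio $\nu$ that starts at or above $10/N$ meets the interval in (a), and the corresponding point $x^*(\mu)$ is not yet accurate. Case (a) thus covers the classical strategy when subproblems are solved to the stated relative precision in every component. Since the input length is $\Theta(\ln N)$, the bound is doubly exponential in that length, even for $\Lambda$ as large as $\exp(N)$.

## 6. Sharpness of the bounds

### 6.1. Upper bounds

Consider any problem in Karmarkar's form with integer constraints and optimal value zero, started at $e/n$. Setting $\alpha=a\mu$ and letting $\mu\to0$ gives the iteration

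$$\bar x_j=x_j(1-a\eta_j),\qquad\eta=Pc. \tag{6.1}$$

We analyze it by the standard potential argument for multiplicative updates (Arora, Hazan and Kale, 2012; compare Straszak and Vishnoi, 2016). Let $\Phi=-\sum x_j^*\ln x_j$, which is nonnegative and starts at $\ln n$. Since $x^T\eta=0$ and $\eta-c\in\operatorname{range}(A^T)$, we have $\eta^Tx^*=-c^Tx$. If $a\|\eta\|_\infty\le\frac14$, it follows that

$$\Phi-\bar\Phi\ge a\,c^Tx-a^2\sum_jx_j^*\eta_j^2. \tag{6.2}$$

**Theorem 6.1.** *There are runs with $\alpha\le1$ that satisfy* (F) *with $\theta=\frac12$ and* (B) *with $\Lambda=1$, and that achieve the following.*

(a) *On any such problem, they reach $c^Tx<\varepsilon$ in $O(U^2\varepsilon^{-2}\ln n)$ iterations, where $0<\varepsilon\le1$ and $U=\max\{1,nM\|c\|_\infty\}$.*

(b) *On problem* (3.1) *with $N$ large, they reach an accurate point in $O(N)$ iterations.*

**Proof.** By continuity, finitely many steps of (6.1) with $a\le1$ and $a\|\eta\|_\infty\le\frac14$ are approximated arbitrarily well by a run of the stated kind. It therefore suffices to reach $c^Tx<\varepsilon$ using (6.1).

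For (a), Lemma 2.1 gives $\|\eta\|_\infty\le U$. Take $a=\varepsilon/(4U^2)$. By (6.2), $\Phi$ falls by at least $3a\varepsilon/4$ per iteration while $c^Tx\ge\varepsilon$.

For (b), formula (2.4) shows that $\eta$ is a convex combination of the reduced-cost vectors of the six bases. These are found from (3.3) by setting $a=1$, $\sigma=-\eta$ and two components to zero. Up to $O(1/N)$, each is one of

$$(1,0,0,0),\quad(0,1,0,0),\quad(0,0,-\tfrac12,-\tfrac12),\quad(\tfrac43,-\tfrac13,0,0).$$

Thus $\|\eta\|_\infty\le2$. From $\eta^Tx^*=-c^Tx$ we obtain $x_3^*|\eta_3|\le c^Tx+2/N$. While $c^Tx\ge1/(6N)$, we therefore have

$$\sum_jx_j^*\eta_j^2\le2(c^Tx+4/N)\le50\,c^Tx.$$

With $a=1/100$, the potential falls by at least $1/(1200N)$ per iteration. □

Part (b) matches Theorem 3.1 under (F). Part (a) shows that, for problems in Karmarkar's form with input length $L$ and $\varepsilon=2^{-O(L)}$, a lower bound valid for all parameter choices cannot exceed $2^{O(L)}$. The second exponential in Theorem 5.1 is thus a cost of the particular strategies.

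### 6.2. Unrestricted steps

Some condition such as (F) or (B) is needed to turn Theorem 3.1 into an iteration bound. Without one, three steps with $\alpha\le1$ solve (3.1), for large $N$, to any prescribed accuracy.

To see this, fix $\mu$ and let $x$ tend to a relative interior point of the edge $x_j=0$, where $j=1$ or $2$. Lemma 2.1 gives $p_j\to0$. As in (5.2), $p$ then tends to the Newton direction within that edge. By (3.3a), $v_j+\ln x_j$ stays bounded, so $v_j\to+\infty$ and $x_j$ no longer blocks. If $\mu$ is small enough, the limiting direction points to the end of the edge with the lower objective value, and reaches it before $\alpha=1$.

By the proof of Lemma 5.3, the first search ray meets the relative interior of the edge $x_2=0$, and for small $\mu$ it does so before $\alpha=1$. If the first step ends close enough to that edge, the second ray meets the relative interior of the edge $x_1=0$. If the second step ends close enough to this edge, the third can end arbitrarily near $x^*$.

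## 7. Future developments and conclusions

The main conclusions are as follows.

- Under (F), or under (B) with $\ln\Lambda$ polynomially bounded, the entropy method is not polynomial for any choice of barrier parameters.
- For $\alpha\le1$, this already happens with four variables in Karmarkar's form, started at the center.
- In the situations of Theorem 5.1, even the loose linesearch test with $\beta=0.999$ adds a second exponential.

The results have the following limits.

- They concern feasible primal steps along straight lines. Newton methods that work with the dual of an entropy problem (for example, Barnfield et al., 2026) can change $\ln x_j$ by a large amount in one step, and are not covered.
- Theorem 4.1 uses a specified starting point and a fixed scaling of the variables. We have not determined the worst case from the center of a problem in Karmarkar's form when $\alpha>1$ is allowed.
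- If $\psi''(t)=t^{-j}$ with $1<j<2$, Theorem 4.1 gives no superpolynomial bound. We leave open whether some choice of parameters makes the method polynomial for these functions, which lie between the entropy and the logarithm.
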